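# Lower Bounds for Preconditioners That Are Reused across Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The filter active-set method of Friedlander, Gould, Leyffer, and Munson predicts the active set from a bound-constrained quadratic program. How to precondition and order that program was left open. We study preconditioners whose matrices are computed once, at any cost, and are then restricted to the current free variables. For every $\kappa>1$ we give explicit Hessians of condition number $\kappa$ on which, in sufficiently high dimension, every restricted triangular factor leaves a condition number of at least $\kappa/9$ on some face, whatever its fill and ordering. Any fixed scheme of $r$ restricted multiplications and triangular solves in one ordering leaves $\Omega(\kappa/r^2)$. A Chebyshev polynomial attains this order without precomputation, and it is exactly optimal in the worst case among schemes that use only multiplications. If the preconditioned condition numbers stay bounded as the dimension grows, corresponding bounds hold for the worst-case convergence of conjugate gradients on almost every face. Factorizations that are recomputed for each face are not covered.

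**Keywords:** Active-set methods, bound constraints, preconditioning, lower bounds.

**AMS-MSC2020:** 90C20, 90C30, 65F08, 65F10, 68Q17.

## 1 Introduction

Consider the bound-constrained quadratic program

$$
(\mathrm{BQP})\ \begin{cases}\underset{y}{\text{minimize}} & \tfrac12 y^TQy+b^Ty\\ \text{subject to} & y\ge 0,\end{cases}
$$

where $Q\in\mathbb R^{m\times m}$ is symmetric and positive definite. The filter active-set trust-region method of Friedlander, Gould, Leyffer, and Munson [7] uses such problems to predict the active set of a nonlinear program. There, BQP is the dual of a regularized linear program, which minimizes $\mu g^Td+\frac12d^Td$ subject to $c+A^Td\ge0$. Thus $Q=A^TA$ and $b=c-\mu A^Tg$.

Gradient projection methods for BQP [12, 14] choose a set $F$ of free variables, called a *face*, and apply conjugate gradients (CG) to the principal submatrix $Q_F$. Their attraction is that $F$ can change by many indices at once. For the same reason, a factorization of $Q_F$ is hard to keep up to date. The authors of [7, §5] name the preconditioning of BQP as their main open question. They suggest incomplete factorizations, expect the answer to depend on the problem, and ask about the effect of the ordering.

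Could one sufficiently good factorization of $Q$ serve all faces? We show that in the worst case it cannot. We allow arbitrary matrices to be stored in advance, including $Q^{-1}$ and dense triangular factors in any ordering. On a face, the preconditioner performs a fixed number of multiplications and triangular solves with their principal submatrices.

On our examples, as $m\to\infty$, one step of preconditioned CG achieves no more than is guaranteed for $\nu$ steps of ordinary CG. This holds on almost every face, for the worst starting point, provided that the preconditioned condition numbers remain bounded. Here $\nu=3$ for a single triangular factor, $\nu=r+1$ for $r$ multiplications, and $\nu=12(r+1)$ for any $r$ operations in one ordering. With arbitrarily many orderings we obtain $\nu\le3r+1$ if the scheme is uniformly bounded. The first three cases also give a face with condition number at least $\kappa/\nu^2$ for all large $m$, with no boundedness assumption.

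Section 2 reviews earlier work and defines the preconditioners and the examples. Section 3 proves the lower bound. Section 4 relates it to the method of [7] and shows that it is sharp, and Section 5 lists what remains open.

We write $M_F$ for the principal submatrix of $M$ on $F$, and $M_F^{-1}$ for $(M_F)^{-1}$. Matrix entries are written $M(a,b)$. The norm $\|\cdot\|$ is the spectral norm, and $T_l$ is the Chebyshev polynomial of degree $l$. Throughout, $\kappa>1$ and

$$
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\beta_l=\frac{2q^l}{1+q^{2l}}=\frac1{T_l\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad
K_l=\frac{1+\beta_l}{1-\beta_l}.
$$

Thus $\beta_l$ is the classical error bound for $l$ steps of CG at condition number $\kappa$.

## 2 The Preconditioners

We first recall how faces are preconditioned. We then define the class of preconditioners that we study, a benchmark within that class, and the examples.

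### 2.1 Preconditioning on a Face

Let $W(F)$ be a symmetric positive definite approximation to $Q_F^{-1}$. We denote by $K(F)$ the ratio of the extreme eigenvalues of $W(F)Q_F$. We denote by $\epsilon_k(F)$ the relative energy-norm error after $k$ steps of preconditioned CG, maximized over starting points. It is known [8] that

$$
\epsilon_k(F)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\lambda\in\operatorname{spec}(W(F)Q_F)}|p(\lambda)|. \tag{2.1}
$$

In particular, $\epsilon_1(F)=(K(F)-1)/(K(F)+1)$.

Preconditioning on the free variables goes back to O'Leary [18]. Lin and Moré [12] compute a new incomplete Cholesky factor for each face. The work closest to ours is that of Kružík and Horák [11], who compute an inner preconditioner once and restrict it to each face. They bound the resulting condition number when the stored operator is the exact inverse. Our question is whether any other stored operators can do substantially better.

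Lower bounds for linear systems in the matrix-vector model [6, 15, 19] do not answer this question, because they rely on the matrix being unknown. Here both $Q$ and $F$ are known, and the work spent on $Q$ is unlimited.

### 2.2 Reusable Preconditioners

A matrix $L$ is *triangular for an ordering* $\preceq$ of $\{1,\dots,m\}$ if $L(a,b)\ne0$ implies $a\preceq b$. We allow two kinds of operation on a face:

- A *multiplication* is $\Phi(F)=M_F$, where $M$ is any stored $m\times m$ matrix.
- A *sweep* is $\Phi(F)=L_F^{-1}$, where the stored matrix $L$ is nonsingular and triangular for some ordering.

When orderings are counted, an ordering and its reverse count as one.

A *reusable preconditioner* consists of $r\ge1$ operations, of which $r_0$ are multiplications and $r_1$ are sweeps, combined as in Figure 1. The stored matrices, orderings, and scalars may depend on $Q$ in any way, but they do not depend on $F$. We require $W(F)$ to be symmetric and positive definite on every face.

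```
Given a face F and a vector v(0) indexed by F
for l = 1, ..., r do
    v(l) := Φ_l(F) [ α(l,0) v(0) + ... + α(l,l-1) v(l-1) ]
end
return W(F) v(0) := α(r+1,0) v(0) + ... + α(r+1,r) v(r)
```

Figure 1: Applying a reusable preconditioner

The restricted operator of [11] is one multiplication. A restricted complete or incomplete Cholesky factor gives $W(F)=(L_FL_F^T)^{-1}$, which is two sweeps. Symmetric successive overrelaxation, with a fixed ordering and relaxation parameter, has the same form. Figure 1 also covers multilevel cycles that combine Gauss–Seidel smoothing on the face with the restriction of a fixed coarse-level correction.

### 2.3 A Benchmark without Precomputation

Suppose that $\operatorname{spec}(Q)\subset[1,\kappa]$, so that the same is true of every $Q_F$. The Chebyshev preconditioner [10] is $W(F)=\phi(Q_F)$, where

$$
\lambda\phi(\lambda)=1-\beta_{r+1}T_{r+1}\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right).
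$$

It uses $r$ multiplications by $Q_F$, and the spectrum of $W(F)Q_F$ lies in $[1-\beta_{r+1},1+\beta_{r+1}]$. Since $T_k\circ T_{r+1}=T_{k(r+1)}$, on every face it satisfies

$$
K(F)\le K_{r+1}=O(1+\kappa/r^2),\qquad \epsilon_k(F)\le\beta_{(r+1)k}. \tag{2.2}
$$

### 2.4 The Example

Let $m\ge2$ be a power of two, and let $H$ be the normalized Walsh–Hadamard matrix. It is symmetric and orthogonal, has trace zero, and has entries $\pm m^{-1/2}$. We set

$$
Q=\frac{\kappa+1}{2}I-\frac{\kappa-1}{2}H. \tag{2.3}
$$

The eigenvalues of $Q$ are $1$ and $\kappa$. Systems with $Q$ itself are therefore easy, and all the difficulty comes from restricting to a face.

The idea of the proof is that $Q_F^{-1}$ is a sum over sequences of indices, in which sequences of length $j$ have weight proportional to $q^j$. A multiplication follows one step of a sequence. A sweep follows many steps, but only while the sequence is monotone. Because the entries of $H$ have equal magnitude, a typical sequence is uniformly random and has short monotone runs in any given ordering. Most of the work lies in showing that the stored matrices provide no shortcuts.

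Several tools come from elsewhere. Alternating products of Hadamard and sign matrices appear in quantum query complexity [1] and in random matrix theory [3]. Identity (3.3) below is familiar from quantum walks [5]. The degree argument in Lemma 3.5 is the polynomial method [4]. Lemma 3.6 adapts rank and ordering arguments for branching programs [2, 16], and Lemma 3.1 uses the concentration argument of [9].

## 3 Lower-Bound Analysis

Fix $\kappa$, $r_0$, and $r_1$. Let $m$ run through an infinite set of powers of two, and for each $m$ let $W$ be a reusable preconditioner for (2.3). We use the following assumptions, in which $B$ is an arbitrary constant independent of $m$ and $F$.

**A1** The condition numbers satisfy $K(F)\le B$.

**A2** The stored matrices, the sweeps $L_F^{-1}$, the scalars in Figure 1, and the matrices $W(F)^{-1}$ have norm at most $B$.

Assumption **A1** holds throughout this section and is removed in Corollary 4.2. Assumption **A2** implies **A1** and is imposed only in the third of the following cases. Each case defines a number $\nu$.

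**C1** There are no sweeps, and $\nu=r+1$.

**C2** $W(F)=(L_FL_F^T)^{-1}$ with $L$ triangular for some ordering, and $\nu=3$.

**C3** Assumption **A2** holds, and $\nu=r_0+3r_1+1$.

**C4** The sweeps use at most $t$ orderings, for a fixed $t\ge1$, and $\nu=3\cdot4^t(r+1)$.

Every reusable preconditioner falls under **C4** for some $t\le r$.

We choose $F$ uniformly at random, and put $s_a=1$ for $a\in F$ and $s_a=-1$ otherwise. Let $S=\operatorname{diag}(s)$ and $P=(I+S)/2$. Matrices indexed by $F$ are padded with zeros to order $m$. For matrix-valued functions of $F$, define

$$
\langle X,Y\rangle=\frac1m\,\mathbb E\operatorname{tr}(X^TY),\qquad \|X\|_{\rm av}=\langle X,X\rangle^{1/2}.
$$

Every function of $s$ is a unique linear combination of the orthonormal monomials $\chi_E=\prod_{a\in E}s_a$, and *degree* refers to this expansion. The letter $C$ denotes positive constants that may depend on all fixed parameters but not on $m$ or $F$. The notation $\tilde O$ also hides a fixed power of $\log m$.

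### 3.1 Preliminary Lemmas

Our first lemma shows that the preconditioned spectrum varies little among typical faces. Let $\mathcal N_F(\lambda)$ be the number of eigenvalues of $W(F)Q_F$ in $(0,\lambda)$.

**Lemma 3.1** *For all $\lambda,\delta>0$,*

$$
\Pr\big(|\mathcal N_F(\lambda)-\mathbb E\mathcal N_F(\lambda)|\ge\delta m\big)\le2e^{-\delta^2m/C},
$$

*where $C$ depends only on $r$. After $W$ is multiplied by a positive number, there are a compact interval $J\subset(0,\infty)$, independent of $m$, and a set $\mathcal G$ of faces such that*

$$
\Pr(F\notin\mathcal G)\le Ce^{-m/C},\qquad \operatorname{spec}(W(F)Q_F)\subset J\quad\text{for }F\in\mathcal G.
$$

*In cases **C2** and **C3**, we may assume that **A2** holds and that $\mathcal G$ contains every face.*

**Proof.** Changing one sign changes a padded principal submatrix by rank at most two. By the bordering formula, it changes a padded inverse by rank at most one. Now $W(F)$ is a linear combination of $2^r$ products of at most $r$ operations. Hence $W(F)-\lambda Q_F^{-1}$ changes by a rank bounded in terms of $r$. Its number of negative eigenvalues is $\mathcal N_F(\lambda)$, so this count changes by a bounded amount.

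The first claim follows from McDiarmid's inequality [13]: a function of $m$ independent variables, each of which can change it by at most $\gamma$, deviates from its mean by $u$ or more with probability at most $2e^{-2u^2/(m\gamma^2)}$.

The mean $\mathbb E\mathcal N_F(\lambda)$ increases from $0$ to $m/2$. We can therefore scale $W$ so that $\mathbb E\mathcal N_F(1)\le m/4\le\mathbb E\mathcal N_F(2)$. Except with exponentially small probability,

$$
\mathcal N_F(2)>0\quad\text{and}\quad \mathcal N_F(1)<m/3<|F|.
$$

Then some eigenvalue is below $2$ and some eigenvalue is at least $1$. By **A1**, we can take $J=[1/B,2B]$.

Under **A2**, both $W(F)$ and its inverse are bounded on every face, so no scaling is needed. In case **C2**, Assumption **A1** bounds the condition number of every $L_F$ by $B'=\sqrt{B\kappa}$. Scale $L$ so that $\|L\|=1$. The full face gives $|L(a,a)|\ge1/B'$ for every $a$. Thus $1/B'\le\|L_F\|\le1$ and $\|L_F^{-1}\|\le B'^2$, and **A2** holds with a new constant. □

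We next introduce test matrices. A *walk* of length $j\ge1$ is a sequence $i=(i_0,\dots,i_j)$ of distinct indices. For a set $\Gamma$ of such walks, put

$$
h(i)=\prod_{l=1}^jH(i_{l-1},i_l),\qquad
Z_\Gamma(a,b)=\sum_{\substack{i\in\Gamma\\ i_0=a,\ i_j=b}}h(i)\,s_{i_0}\cdots s_{i_j},\qquad
\theta(\Gamma)=\frac{|\Gamma|}{m^{j+1}}. \tag{3.1}
$$

The entries of $Z_\Gamma$ are homogeneous of degree $j+1$.

We call $\Gamma$ *local* if membership is determined in one of two ways: by how consecutive indices compare in a bounded number of orderings, or by which part of a three-part partition of $\{1,\dots,m\}$ contains each index.

If $\Gamma$ is local, then on walks the function $1_\Gamma h$ is a sum of boundedly many products $\prod_lH_l(i_{l-1},i_l)$. Each $H_l$ is obtained by setting entries of $H$ to zero, and $\|H_l\|=\tilde O(1)$. For a partition, this is because $H_l$ is a block of $H$. For orderings, $H_l$ results from boundedly many strict triangular truncations. Each truncation increases the norm by at most a factor $\log_2m$, since dyadic subdivision writes it as a sum of $\log_2m$ matrices whose blocks occupy disjoint rows and columns.

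The next lemma says that a product which visits the indices out of order has little correlation with $h$.

**Lemma 3.2** *Let $H_1,\dots,H_j$ and $G_1,\dots,G_e$ be $m\times m$ matrices of norm $\tilde O(1)$, and let the entries of each $H_l$ have magnitude at most $m^{-1/2}$. Let $\sigma$ map $\{0,\dots,e\}$ onto $\{0,\dots,j\}$, with $\sigma_0=0$ and $\sigma_e=j$. Put*

$$
\bar h(i)=\prod_{l=1}^jH_l(i_{l-1},i_l),\qquad \psi(i)=\prod_{l=1}^eG_l(i_{\sigma_{l-1}},i_{\sigma_l}).
$$

*If $\sigma$ is not nondecreasing, then the sum of $\bar h(i)\psi(i)$ over all walks is $\tilde O(m^{1/2})$.*

**Proof.** We may assume that $\|G_l\|\le1$. Consider a connected multigraph on $v$ vertices, with a matrix of norm at most one on each edge. Assign an index to each vertex, multiply the magnitudes of the corresponding entries, and sum over all assignments. We claim that this sum is at most $m^{(v+1)/2}$, and at most $m^{v/2}$ if at least $v$ edges are not loops.

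Entries have magnitude at most one, so edges may be discarded. Summing over the index of a leaf costs at most $\sqrt m$. A spanning tree therefore gives the first bound. For the second, retain one more edge that is not a loop, and remove leaves until a cycle of length $u\ge2$ remains. The sum for the cycle is at most the product of its Frobenius norms, which is at most $m^{u/2}$. This proves the claim.

Apply the claim to the graph on $\{0,\dots,j\}$ with edges $\{\sigma_{l-1},\sigma_l\}$, and use $|\bar h|\le m^{-j/2}$. If more than $j$ edges are not loops, the lemma follows. Otherwise, absorb the loops into neighboring matrices as diagonal factors. We may then assume that $e=j$ and that $\sigma$ is a permutation other than the identity. Identifying two vertices and using the first bound shows that sequences with a repeated index contribute $O(m^{1/2})$. It remains to bound the sum over all sequences.

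Let $a$ be the first position with $\sigma_a\ne a$, and put $b=\sigma_a$. Then $1\le a<b<j$. Regard $\psi$ and $\bar h$ as matrices with row index $(i_0,\dots,i_{a-1},i_b)$ and with the remaining indices as column index. Only one factor of $\psi$ involves both the row and the column, so $\psi$ has rank at most $m$. Its squared Frobenius norm is also at most $m$. Hence the sum of its singular values is at most $m$.

Partition $\bar h$ into $m^{j-3}$ blocks by fixing all indices except $i_{a-1},i_a,i_b,i_{b+1}$. Each block has the form

$$
D_1(H_a\otimes I)D_2(I\otimes H_{b+1})D_3,
$$

where the $D_l$ are diagonal and $D_2$ is indexed by $(i_a,i_b)$. The diagonal matrices contain the other $j-2$ factors, so the product of their norms is at most $m^{-(j-2)/2}$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. Thus $\|\bar h\|=\tilde O(m^{-1/2})$, and the sum is $\tilde O(m^{1/2})$. □

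It follows that the true inverse correlates with the test matrix of every large local set.

**Lemma 3.3** *Fix $j$, and let $\Gamma$ be a local set of walks of length $j$. Then, as $m\to\infty$,*

$$
\|Z_\Gamma\|_{\rm av}^2=\theta(\Gamma)+o(1),\qquad
\langle Q_F^{-1},Z_\Gamma\rangle=\frac{q^j}{2\sqrt\kappa}\,\theta(\Gamma)+o(1).
$$

**Proof.** Two walks give the same monomial exactly when one is a rearrangement of the other. For local sets $\Gamma\subset\Gamma'$, we therefore have

$$
\langle Z_\Gamma,Z_{\Gamma'}\rangle
=\frac1m\sum_\sigma\sum_{i\in\Gamma}h(i)\,(1_{\Gamma'}h)(i_{\sigma_0},\dots,i_{\sigma_j})
=\theta(\Gamma)+o(1). \tag{3.2}
$$

Here $\sigma$ runs over permutations that fix $0$ and $j$. The identity contributes $\theta(\Gamma)$, and Lemma 3.2 bounds the other terms. This proves the first assertion.

Let $V_l=S(HS)^l$, and let $Z_l$ be the test matrix of all walks of length $l$. Then $V_l$ is orthogonal, and $Z_l$ is its homogeneous part of degree $l+1$. By (3.2),

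$$
\|V_l-Z_l\|_{\rm av}^2=1-\|Z_l\|_{\rm av}^2\to0 .
$$

Put $U=HS$. The matrix $(U+U^{-1})/2$ commutes with $P$, and its restriction to $F$ is $H_F$. Also $U^{-l}=SU^lS$, so $PU^{-l}P=PU^lP$. Since $U^l+U^{-l}=2T_l((U+U^{-1})/2)$, it follows that

$$
T_l(H_F)=PV_lP. \tag{3.3}
$$

The generating function of the Chebyshev polynomials gives

$$
Q_F^{-1}=\frac1{\sqrt\kappa}\Big(P+2\sum_{l\ge1}q^lT_l(H_F)\Big), \tag{3.4}
$$

and the series converges uniformly in $m$ and $F$.

For $l<j$, the matrix $T_l(H_F)$ has degree at most $l+1$ and is orthogonal to $Z_\Gamma$. For $l\ge j$, (3.3) gives

$$
\langle T_l(H_F),Z_\Gamma\rangle=\langle Z_l,PZ_\Gamma P\rangle+o(1).
$$

Every monomial of $Z_\Gamma(a,b)$ contains $s_as_b$, so $PZ_\Gamma P$ equals $Z_\Gamma/4$ plus terms of lower degree. The last display is therefore $\theta(\Gamma)/4+o(1)$ for $l=j$, and $o(1)$ for $l>j$. Substitution into (3.4) completes the proof. □

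We now turn to what the preconditioner can compute. A *word* is a product of operations. A *route* of a word is a sequence of indices obtained from an arbitrary starting index by reading the word from left to right. A multiplication appends one arbitrary index. A sweep appends any number of indices, each no earlier than its predecessor in the ordering of that sweep.

**Lemma 3.4** *Let $X$ be a word of fixed length whose stored matrices and sweeps are bounded as in **A2**. Let $\Gamma$ be a local set of walks of fixed length $j$, none of which is a subsequence of a route of $X$. Then $\langle X,Z_\Gamma\rangle\to0$.*

**Proof.** The empty word is $P$, and $Z_\Gamma$ has zero diagonal, so assume that $X$ is not empty. We expand each operation after replacing $P$ by $P+\Delta$, where $\Delta=\operatorname{diag}(\delta)$. A multiplication becomes $(P+\Delta)M(P+\Delta)$.

For a sweep, write $L=D(I-N)$ with $D$ diagonal and $N$ strictly triangular. Then

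$$
L_F^{-1}=\sum_{l\ge0}P(NP)^lD^{-1}. \tag{3.5}
$$

Replacing $P$ by $P+\Delta$ in (3.5) and grouping by the occurrences of $\Delta$ gives

$$
L_F^{-1}+\sum_{l\ge0}(I-PN)^{-1}\Delta\big[N(I-PN)^{-1}\Delta\big]^l(I-NP)^{-1}D^{-1}. \tag{3.6}
$$

The matrices $D$, $D^{-1}$, and $N$ are bounded. So are

$$
(I-PN)^{-1}=I+L_F^{-1}DN,\qquad (I-NP)^{-1}=I+NL_F^{-1}D.
$$

All factors in (3.6) are triangular for the ordering of the sweep, and $N(I-PN)^{-1}$ is strictly triangular. The expanded word is consequently a sum of terms

$$
G_1\Delta G_2\Delta\cdots\Delta G_e, \tag{3.7}
$$

where the $G_l$ have bounded norm and depend on $F$ but not on $\delta$.

Fix a walk $i$, and let $E$ be its set of indices. For $E'\subset E$, let $s^{E'}$ be $s$ with the signs in $E'$ reversed. Every function $\varphi$ of $s$ satisfies

$$
\mathbb E[\chi_E\varphi]=(-2)^{-(j+1)}\,\mathbb E\Big[\chi_E\sum_{E'\subset E}(-1)^{|E\setminus E'|}\varphi(s^{E'})\Big].
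$$

Take $\varphi=X(i_0,i_j)$. Reversing the signs in $E'$ amounts to setting $\delta_a=-s_a$ on $E'$ and $\delta_a=0$ elsewhere. The alternating sum therefore retains exactly those monomials in $\delta$ whose set of variables is $E$, evaluated at $\delta=-s$.

By strict triangularity, no sweep contributes the same $\delta_a$ twice. Hence only boundedly many terms (3.7) matter. For each of them, record by a map $\sigma$ which position of the walk is used at each $\Delta$, and set $\sigma_0=0$ and $\sigma_e=j$. Absorb all signs, including those of $\chi_E$, into the $G_l$. Then $m\langle X,Z_\Gamma\rangle$ is, up to a constant factor, the expectation of boundedly many sums

$$
\sum_{i\in\Gamma}h(i)\psi(i),
$$

with $\psi$ as in Lemma 3.2.

If $\sigma$ is not nondecreasing, such a sum is $\tilde O(m^{1/2})$ uniformly in $F$. Suppose that $\sigma$ is nondecreasing and $\psi(i)\ne0$. Writing out the factors of the $G_l$, we find a chain of nonzero entries that visits $i_0,\dots,i_j$ in this order. The chain is monotone within each sweep and makes one arbitrary step within each multiplication. Thus $i$ is a subsequence of a route, and $i\notin\Gamma$. We conclude that $\langle X,Z_\Gamma\rangle=\tilde O(m^{-1/2})$. □

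Fix $n\ge1$ and a polynomial $p$ of degree at most $n$ with $p(0)=1$, and define

$$
Y=\big(I-p(WQ_F)\big)Q_F^{-1}.
$$

This is a fixed linear combination of the matrices $(WQ_F)^{l-1}W$ for $1\le l\le n$. Moreover,

$$
Q_F^{-1}-Y=Q_F^{-1/2}\,p\big(Q_F^{1/2}WQ_F^{1/2}\big)\,Q_F^{-1/2}, \tag{3.8}
$$

so $\|Y\|\le C$ on $\mathcal G$. The next two lemmas provide a length $j=\nu n+O(\sqrt n)$, independent of $m$ and $p$, and local sets $\Gamma$ of walks of that length such that

$$
\theta(\Gamma)\ge\tfrac12\ \text{ for large }m,\qquad \langle1_{\mathcal G}Y,Z_\Gamma\rangle\to0. \tag{3.9}
$$

**Lemma 3.5** *In cases **C1**, **C2**, and **C3**, there are a length $j=\nu n+O(\sqrt n)$ and local sets $\Gamma$ that satisfy (3.9).*

**Proof.** In case **C1**, take $j=n(r+1)$ and let $\Gamma$ contain all walks. Every word in $Y$ has at most $j-1$ multiplications and hence degree at most $j$. Thus $\langle Y,Z_\Gamma\rangle=0$.

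It remains to remove the faces outside $\mathcal G$. Bonami's lemma [17, Chapter 9] states that $\mathbb E\varphi^4\le9^j(\mathbb E\varphi^2)^2$ whenever $\varphi$ has degree at most $j$. For an entry $\varphi$ of $Y$, put $u=\mathbb E[\varphi^21_{F\notin\mathcal G}]$. The Cauchy–Schwarz inequality gives

$$
u\le3^j\Pr(F\notin\mathcal G)^{1/2}(C+u).
$$

Hence $u$ is exponentially small in $m$, and (3.9) follows.

In case **C2**, order the indices so that $L$ is lower triangular. A route of $W=L_F^{-T}L_F^{-1}$ first rises and then falls. A subsequence of a route of any word in $Y$ therefore consists of at most $n$ such pieces. Call $l$ a *peak* of a walk if $i_{l-1}<i_l>i_{l+1}$. Each piece contains at most one peak. Let $\Gamma$ be the set of walks with more than $n$ peaks. This set is local, and Lemma 3.4 applies.

In a uniformly random walk, each interior position is a peak with probability $1/3$, and positions at distance three or more are independent. The number of peaks has mean $(j-1)/3$ and variance $O(j)$. By Chebyshev's inequality, some $j=3n+O(\sqrt n)$ puts at least two thirds of all walks in $\Gamma$.

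In case **C3**, take $j=\nu n$ and consider the word $\Omega=(Q_F\Phi_r\cdots\Phi_1)^n$. Call a walk *splittable* if it can be cut into consecutive, possibly empty blocks, one for each operation of $\Omega$, as follows: a multiplication receives at most one index, and a sweep receives a block that increases in its ordering.

Every word in $Y$ arises by deleting operations from $\Omega$, including the first. A walk that is a subsequence of one of its routes is therefore splittable, with the first operation accounting for the starting index. Let $\Gamma$ be the set of walks that are not splittable. It is local. The coefficients of the words in $Y$ are bounded by **A2**, so Lemma 3.4 gives the limit in (3.9).

To count splittable walks, make each block in turn as long as possible. This succeeds whenever a splitting exists, because a suffix of an admissible block is admissible. Each multiplication then receives one index until the walk is exhausted. The splitting is thus determined by the lengths $l_1,\dots,l_{nr_1}$ of the sweep blocks, whose sum is at least

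$$
j+1-n(r_0+1)=3nr_1+1.
$$

For given lengths, the fraction of walks with increasing sweep blocks is $\prod_a1/l_a!$. The fraction of splittable walks is therefore at most

$$
3^{-(3nr_1+1)}\Big(\sum_{l\ge0}\frac{3^l}{l!}\Big)^{nr_1}=\frac13\Big(\frac e3\Big)^{3nr_1}\le\frac13 .
$$

Since there are $(1-o(1))m^{j+1}$ walks, $\theta(\Gamma)\ge1/2$ for large $m$ in all three cases. □

Without **A2**, very large terms may cancel, and Lemma 3.4 does not apply. We use instead a rank argument, which is insensitive to their size.

**Lemma 3.6** *In case **C4**, there are a length $j=\nu n+O(\sqrt n)$ and local sets $\Gamma$ that satisfy (3.9).*

**Proof.** We first find disjoint index sets $I_1,I_2$ of size $m/2^t$ such that, in each of the $t$ orderings, one entirely precedes the other. Start with the two halves of the first ordering. Scan the next ordering until half of one of the sets has been met. Keep that half, together with equally many elements of the other set that have not yet been met. Repeat for the remaining orderings.

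Write $s=(\xi,\eta,\zeta)$ for the signs on $I_1$, on $I_2$, and elsewhere. For fixed $\zeta$, regard a function of $s$ as a matrix with rows $\xi$ and columns $\eta$. An entry of a multiplication then has rank at most one. By (3.5), an entry of a sweep is a sum over increasing sequences. Cut the ordering between $I_1$ and $I_2$. If both endpoints lie on the same side, the rank is at most one. Otherwise, grouping the sequences by their last index before the cut shows that the rank is at most $m$. Words in $Y$ have length at most $\ell=n(r+1)$. Summing over their intermediate indices, we find that

$$
\text{every entry of }Y\text{ has rank at most }Cm^{2\ell}. \tag{3.10}
$$

Put $d=2\ell+7$. Let $\Gamma$ consist of the walks for which at least $d$ of the pairs $(i_{3l},i_{3l+1})$ have one index in $I_1$ and the other in $I_2$. This set is local. For independent uniform indices, the pairs qualify independently with probability $2\cdot4^{-t}$. Hence some $j=3\cdot4^t\ell+O(\sqrt n)$ gives $\theta(\Gamma)\ge1/2$ for large $m$.

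Divide $\Gamma$ into at most $3^{j+1}$ classes, according to which of the three index sets contains each $i_l$. Let $z$ be an entry of the test matrix of one class. For fixed $\zeta$, view $z$ as the kernel of an operator between the $L^2$ spaces of $\eta$ and $\xi$, with their uniform probability measures. Write $\|z\|_{(4)}^4$ for the sum of the fourth powers of its singular values. We claim that

$$
\mathbb E_\zeta\|z\|_{(4)}^4\le Cm^{2-d}. \tag{3.11}
$$

Suppose that $u$ positions of the class lie outside $I_1\cup I_2$. Write $z=\sum_w\chi_w(\zeta)z_w(\xi,\eta)$, where $w$ lists the indices in those positions. For fixed $w$, regard $h$ as a matrix $h_w$. Its rows list the indices in the positions assigned to $I_1$, and its columns list those in the positions assigned to $I_2$. For the moment, let all these indices range over $\{1,\dots,m\}$.

The squared Frobenius norm of $h_w$ is $m^{1-u}$. Select $d$ qualifying pairs, and partition $h_w$ into blocks by fixing all other indices. No two selected pairs are adjacent. Each block is therefore $m^{-(j-d)/2}$ times a Kronecker product of $d$ orthogonal matrices. There are $m^{j+1-u-2d}$ blocks, so $\|h_w\|^2\le m^{1-u-d}$.

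The function $z_w$ is obtained from a submatrix of $h_w$ by attaching a monomial to each row and column. At most $(j+1)!$ rows, or columns, receive the same monomial. Thus both norm bounds hold for $z_w$ up to constants, and their product gives

$$
\|z_w\|_{(4)}^4\le Cm^{2-2u-d}.
$$

Now expand $\|z\|_{(4)}^4=\operatorname{tr}(zz^Tzz^T)$ and average over $\zeta$. A quadruple of lists $w$ survives only if every index occurs an even number of times, and there are at most $Cm^{2u}$ such quadruples. Hölder's inequality for traces proves (3.11).

Let $\varphi$ be the corresponding entry of $Y$. It has low rank everywhere, but is known to be bounded only on $\mathcal G$. To use both facts, draw $\zeta,\xi_1,\dots,\xi_R,\eta_1,\dots,\eta_R$ independently, where $R=\lceil e^{\sqrt m}\rceil$. Let $\hat\varphi$ and $\hat z$ be the $R\times R$ matrices of values of $1_{\mathcal G}\varphi$ and $z$ at $(\xi_a,\eta_b,\zeta)$, divided by $R$. Then

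$$
\mathbb E[1_{\mathcal G}\varphi z]=\mathbb E\operatorname{tr}(\hat\varphi^T\hat z),\qquad
\mathbb E\|\hat z\|_{(4)}^4\le\mathbb E_\zeta\|z\|_{(4)}^4+\frac2R\max|z|^4 .
$$

The last term accounts for repeated samples. It is smaller than every power of $1/m$, because $\max|z|\le m^{j+1}$.

Except with exponentially small probability, all $R^2$ sampled faces lie in $\mathcal G$. The exceptional event contributes a negligible amount, since $|1_{\mathcal G}\varphi z|\le Cm^{j+1}$. Outside it, $\hat\varphi$ has bounded Frobenius norm and satisfies the rank bound (3.10). Hölder's inequality then gives

$$
|\operatorname{tr}(\hat\varphi^T\hat z)|\le C(m^{2\ell})^{1/4}\|\hat z\|_{(4)}.
$$

Together with (3.11), this shows that

$$
|\mathbb E[1_{\mathcal G}\varphi z]|\le Cm^{(2\ell+2-d)/4}=Cm^{-5/4}.
$$

Summing over the classes and the $m^2$ entries, and dividing by $m$, proves (3.9). □

### 3.2 Main Lower Bound

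The lemmas concern a fixed polynomial, whereas CG chooses a polynomial for each face. Concentration of the spectrum removes this difference. Composition with Chebyshev polynomials then removes the factor $1/\sqrt\kappa$ of Lemma 3.3.

**Theorem 3.7** *Let $Q$ be given by (2.3), let **A1** hold, and suppose that the preconditioners belong to one of the cases **C1**–**C4**, with the corresponding $\nu$. For every fixed $k\ge1$ and $\epsilon<\beta_{\nu k}$, the fraction of faces with $\epsilon_k(F)\le\epsilon$ tends to zero as $m\to\infty$.*

*The conclusion also holds for any symmetric positive definite preconditioners $W'(F)$, depending arbitrarily on $F$, for which $\max_F\operatorname{rank}(W'(F)-W(F))=o(m)$.*

**Proof.** We may assume that $\epsilon>0$. Suppose that, along a subsequence, a fixed positive fraction of faces have $\epsilon_k(F)\le\epsilon$. Scale $W$, and $W'$ with it, as in Lemma 3.1; this does not change $\epsilon_k(F)$. Define measures $\omega_m$ on $J$ by

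$$
\int\phi\,d\omega_m=\frac1m\,\mathbb E\Big[1_{\mathcal G}\sum_{\lambda\in\operatorname{spec}(W(F)Q_F)}\phi(\lambda)\Big],
$$

where eigenvalues are counted with multiplicity. After passing to a further subsequence, $\omega_m$ converges weakly to a measure of mass $1/2$. Let $\Sigma\subset J$ be its support.

Let $p$ have degree at most $n$ and satisfy $p(0)=1$. Since $\|Q_F^{-1}\|\le1$, (3.8) gives

$$
\limsup_{m\to\infty}\|1_{\mathcal G}(Q_F^{-1}-Y)\|_{\rm av}\le\max_\Sigma|p|.
$$

Take the inner product with the matrix $Z_\Gamma$ from (3.9). Faces outside $\mathcal G$ contribute $o(1)$ to $\langle Q_F^{-1},Z_\Gamma\rangle$, so Lemma 3.3 yields

$$
\max_\Sigma|p|\ge\frac{q^{\nu n+O(\sqrt n)}}{4\sqrt\kappa}. \tag{3.12}
$$

The implied constant does not depend on $p$. In particular, $\Sigma$ is infinite, because otherwise some such $p$ would vanish on it.

By Lemma 3.1 and a diagonal argument, we can choose faces $F_m$ with $\epsilon_k(F_m)\le\epsilon$ such that

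$$
\mathcal N_{F_m}(\lambda)/m-\omega_m((0,\lambda))\to0\quad\text{for every rational }\lambda>0.
$$

For large $m$, every fixed neighborhood of a point of $\Sigma$ then contains a number of eigenvalues proportional to $m$. This remains true for $W'$, because a perturbation of rank $o(m)$ changes each eigenvalue count by $o(m)$.

Let $p_m$ attain the minimum in (2.1) on $F_m$. These polynomials are bounded by $\epsilon$ at points that converge to $k+1$ distinct points of $\Sigma$. A subsequence therefore converges to a polynomial $p_*$ of degree at most $k$, with $p_*(0)=1$ and $|p_*|\le\epsilon$ on all of $\Sigma$.

Apply (3.12) to $T_l(p_*/\epsilon)/T_l(1/\epsilon)$, which has degree at most $kl$. We obtain

$$
T_l(1/\epsilon)\le4\sqrt\kappa\,q^{-\nu kl-O(\sqrt l)}.
$$

Take logarithms, divide by $l$, and let $l\to\infty$. This gives $\operatorname{arccosh}(1/\epsilon)\le\nu k\ln(1/q)$. Equivalently, $\epsilon\ge\beta_{\nu k}$, which is a contradiction. □

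Because $\beta_{\nu k}\ge q^{\nu k}$, a fixed accuracy $\epsilon$ requires at least $\ln(1/\epsilon)/(\nu\ln(1/q))$ steps in this setting. For large $\kappa$, this is about $\sqrt\kappa\ln(1/\epsilon)/(2\nu)$. The second part of the theorem shows that limited-memory corrections of rank $o(m)$ do not change this count.

## 4 Properties of the Lower Bound

We show that the faces in Theorem 3.7 arise from regular nonlinear programs, and then compare the theorem with the benchmark (2.2).

### 4.1 Faces of the Regularized LP

**Proposition 4.1** *Let $Q$ be given by (2.3), and put $A=Q^{1/2}$. For every face $F$, there is a strictly convex quadratic $f$ whose minimizer $x_*$ subject to $A^Tx\ge0$ satisfies linear independence and strict complementarity, with active set $F$. For each $\mu>0$ and all $x$ sufficiently close to $x_*$, the dual of the regularized LP at $x$ has Hessian $Q$ and optimal face $F$.*

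**Proof.** Let $y_*$ and $c_*$ be the indicator vectors of $F$ and its complement. Set

$$
x_*=A^{-T}c_*,\qquad f(x)=\tfrac12\|x-x_*\|_2^2+(Ay_*)^Tx.
$$

Then $\nabla f(x_*)=Ay_*$, and $y_*$ is strictly complementary to $A^Tx_*=c_*$. At $x_*$, the objective of BQP has gradient $Q(y-\mu y_*)+c_*$. Its solution is therefore $\mu y_*$, and this solution is strictly complementary. Since the solution depends continuously on $x$, its face is unchanged near $x_*$. □

Moreover, the CG iterates stay inside this face whenever the initial error is small enough, because the energy norm of the error does not increase. The worst-case direction in (2.1) is therefore not excluded by the bounds. A preconditioner built from $A$ alone must be prepared for all these faces and directions.

### 4.2 Relationship to Polynomial Preconditioning

The bound on the condition number needs neither **A1** nor **A2**.

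**Corollary 4.2** *Fix $\kappa>1$, $r$, and one of the cases **C1**, **C2**, and **C4**, and let $K<K_\nu$. For every sufficiently large power of two $m$, every preconditioner of that type for (2.3) has a face with $K(F)>K$. In particular, it has a face with $K(F)>\kappa/\nu^2$.*

**Proof.** Otherwise, for infinitely many $m$ there are preconditioners with $K(F)\le K$ on all faces. We may assume that they have the same $r_0$ and $r_1$. They satisfy **A1**, and on every face

$$
\epsilon_1(F)\le\frac{K-1}{K+1}<\beta_\nu .
$$

This contradicts Theorem 3.7. For the last assertion, define $a>0$ by $\tanh a=\kappa^{-1/2}$. Then $q=e^{-2a}$ and $K_\nu=\coth^2(\nu a)$. Since $\nu\ge2$, we have $\tanh(\nu a)<\nu\tanh a$, so $K_\nu>\kappa/\nu^2$. □

In case **C2**, the bound $K_3$ is exactly the guarantee (2.2) for a quadratic polynomial. In the worst case, two solves with the best restricted triangular factor, in the best ordering, achieve no more than two multiplications by $Q_F$. For a bounded number of orderings, case **C4** and (2.2) show that the best worst-case condition number has order $1+\kappa/r^2$. Without sweeps, we obtain its exact value.

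**Corollary 4.3** *Let $Q$ range over symmetric matrices of all orders with spectrum in $[1,\kappa]$, and let $W$ range over reusable preconditioners for $Q$ with $r$ multiplications and no sweeps. Then*

$$
\sup_Q\ \inf_W\ \max_F K(F)=\left(\frac{1+q^{r+1}}{1-q^{r+1}}\right)^2 .
$$

**Proof.** The right-hand side is $K_{r+1}$. The upper bound is (2.2), and the lower bound is Corollary 4.2. □

For $r=1$, the value is $(\kappa+1)^2/(4\kappa)$. Hence no choice of stored operator in the scheme of [11] can guarantee to reduce the condition number by more than a factor of four.

The matrices (2.3) are dense, but Corollary 4.2 extends to sparse ones. Fix an order $m$ for which it holds, and take a block-diagonal matrix with any number of copies of (2.3). On faces within one block, a reusable preconditioner acts as a preconditioner of the same type for that block. The conclusion thus holds for arbitrarily large Hessians whose number of nonzeros per row depends only on $\kappa$, $r$, $\nu$, and $K$.

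## 5 Conclusions

We have given a worst-case answer, for preconditioners that are computed once and then restricted, to the preconditioning and ordering questions of [7]. A fixed number of restricted operations can guarantee only a constant-factor reduction of the condition number. With a bounded number of orderings, or with uniformly bounded data, $r$ operations gain at most a factor of order $r^2$ on our examples in high dimension. A Chebyshev polynomial already achieves this order. These results support the expectation in [7] that a good preconditioner must use the structure of the problem.

Three questions remain. Our bounds are asymptotic in $m$, and we have not shown that a dimension polynomial in $\kappa$ suffices. We do not know whether the factor $4^t$ in case **C4** can be removed without **A2**. Finally, our model excludes factors and orderings that are recomputed on each face. The nearest such case keeps the off-diagonal entries of a factor and recomputes only its pivots, and we do not know whether this can give an unbounded gain for every Hessian.
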